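# WHEN RULES OF THUMB CAN LEARN DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who ranks rules of thumb may fail to learn optimal behavior even though some ranking produces it. We give conditions under which this failure can be repaired efficiently. Consider a finite discounted problem and $K$ rules, no two of which prescribe the same action in the same state. Suppose that some ranking is optimal for each nonnegative mixture of $m$ given utility functions, that ties between actions can be broken by small changes of the mixture, and that the agent's initial ranking is optimal for some unknown open set of mixtures. If she can simulate the problem from states she has met, then with high probability she can take a nearly optimal action at every date. Her lifetime simulation effort is polynomial in $K$, $m$, the number of actions, the effective horizon, the required accuracy and confidence, and a condition number. It has no further dependence on the number of states. Nothing is assumed about the form of the value function or about how often states are visited. The result extends to any class of decision functions, with its eluder dimension in place of $K$. Exponential lower bounds show that none of the four conditions, nor the condition number, can be dropped.

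JEL Classification: C61, C63, D83

## 1 Introduction

Rules of thumb are attractive because a few of them can cover very many situations. Lettau and Uhlig (1995) study an agent who ranks such rules by their strengths, follows the strongest applicable rule, and revises the strengths with Holland's bucket brigade. They find that she can settle on a bad ranking although another ranking solves her dynamic program. In their section 5.1 they repair an example with correction factors, but choosing the factors requires the solution of the dynamic program. This leaves a basic question. Can an agent with few rules and many states find the right ranking, without trying all rankings and without working through all states?

We show that the existence of a right ranking is not enough for any learning method. But the familiar optimality results for priority rules, such as that of Gittins and Jones (1974), say more: they hold for a whole family of payoffs. Our main result, Theorem 1, turns this stronger property into a learning procedure. Suppose that some ranking is optimal for every taste in a finitely generated cone, that ties can be broken, and that the initial ranking suits some open set of tastes. Suppose also that competing rules prescribe different actions. Then an agent with a simulator can act nearly optimally in every state she meets. Her total effort is polynomial in the number of rules, a condition number and the other parameters listed in the theorem, with no further dependence on the number of states. She need not know why a ranking is optimal, nor any formula for it.

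The idea is as follows. Comparing two actions from the same state removes the advantage that the bucket brigade gives to rules used in good times. A harder difficulty remains, since the comparison is correct only if the agent already behaves well afterwards. She therefore looks for a taste that would justify her present habits, and moves it in small steps toward her own. At a taste where optimal behavior switches, the old and the new behavior are equally good. We show that the old behavior then ranks all actions correctly just past the switch, so that errors do not accumulate. She never solves any of these intermediate problems in full. She deliberates about a state only when it comes up and no precedent settles it, and $K$ rules leave room for fewer than $K^2$ precedents.

Recent work on pooled valuations confirms that they can miss an attainable optimum; see Jehiel and Satpathy (2026) and Satpathy (2026). For general learning methods, Kearns, Mansour and Ng (2002) avoid dependence on the number of states at a cost exponential in the horizon. Polynomial guarantees typically assume a tractable form for value functions, as in Yin et al. (2022), or a class of decision functions closed under policy improvement together with good coverage of the states, as in Kakade and Langford (2002) and Bhandari and Russo (2024). Krishnamurthy, Li and Sekhari (2025) show that a class containing the optimum does not suffice, even with a simulator. The closest positive result we know is that of Mou, Wen and Chen (2020). For finite horizons, they bound the effort in terms of the eluder dimension of the class and the smallest loss from a wrong action. Theorem 3 shows that no such polynomial bound holds in discounted problems, which have no last period to work back from. Theorem 1 supplies a substitute for backward induction.

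Several ingredients are borrowed. Moving the objective is the parametric method of Gass and Saaty (1955), and Li et al. (2023) study related sequences of tasks in reinforcement learning. Our random perturbation adapts an argument of Dadush and Hähnle (2016). Acting on precedent only when it is conclusive follows Li, Littman and Walsh (2008), and restarting at unfamiliar states follows Yin et al. (2022).

Section 2 sets up the dynamic programs. Section 3 gives the assumptions and the procedure, and section 4 analyzes it. Section 5 contains examples and a variant that needs no simulator. Section 6 proves the lower bounds, and section 7 concludes.

## 2 Dynamic Programming

There is a finite set $\mathcal S$ of states, each with at most $A$ feasible actions. Action $a$ in state $s$ leads to a state drawn from $\pi_{s,a}$. The discount factor is $0<\beta<1$, and $H=1/(1-\beta)$.

There are $m$ *basic utilities*, collected in a vector $u(s,a)\in[-1,1]^m$. This vector may be the mean of a random vector in $[-1,1]^m$. A *taste* is a vector $w\in\mathbf R^m_+$, and it gives utility $w\cdot u(s,a)$. A taste is *positive* if all its entries are. We write $\|w\|=\sum_j|w_j|$. For every $w\in\mathbf R^m$, the value function solves

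$$v_w(s)=\max_a\{w\cdot u(s,a)+\beta E_{\pi_{s,a}}v_w(s')\}.$$

The *gap* of an action is

$$g(s,a;w)=v_w(s)-w\cdot u(s,a)-\beta E_{\pi_{s,a}}v_w(s')\ \ge 0 .$$

The action is optimal in $s$ if its gap is zero. The set of pairs $(s,a)$ with zero gap is the *pattern* of $w$.

A decision function $h$ assigns a feasible action to each state. Let $\Pi_h$ be its transition matrix. Let $x_h(s,a)\in[-H,H]^m$ be the expected discounted sum of utility vectors from taking $a$ in $s$ and following $h$ afterwards. The value of $h$ is $v_{h,w}(s)=w\cdot x_h(s,h(s))$, and $h$ is *optimal* for $w$ if $v_{h,w}=v_w$ in every state. The advantage of a single deviation is

$$D_h(s,a;w)=w\cdot\big(x_h(s,a)-x_h(s,h(s))\big).$$

We need some standard facts; see Howard (1960).

**PROPOSITION 1.** *For decision functions $h$ and $h'$,*

$$v_{h',w}-v_{h,w}=(I-\beta\Pi_{h'})^{-1}D_h(\cdot,h'(\cdot);w).\tag{1}$$

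*The function $h$ is optimal if and only if all its actions have zero gap. This happens exactly on the polyhedral cone*

$$C_h=\{w\in\mathbf R^m: D_h(s,a;w)\le0\text{ for all }s,a\},$$

*and there $g=-D_h$. Both $D_h$ and $g$ are Lipschitz in $w$ with constant $2H$.*

PROOF: Subtracting the linear equations for the two values gives (1). In the same way, $v_w-v_{h,w}=(I-\beta\Pi_h)^{-1}g(\cdot,h(\cdot);w)$, which gives the first criterion. The inequalities defining $C_h$ say that $v_{h,w}$ solves the Bellman equation. Finally, $g(s,a;w)=\max_h v_{h,w}(s)-\max_h w\cdot x_h(s,a)$, and each function being maximized is $H$-Lipschitz. •

## 3 Learning from Precedents

A rule of thumb prescribes a feasible action in some states and is inapplicable in the others. There are $K$ rules, and at least one applies in each state. A *ranking* is a strict ordering of the rules. It generates the decision function that follows the highest applicable rule. Let $\mathcal H$ be the set of decision functions generated by rankings. We call the rules *distinct* if two rules applicable in the same state always prescribe different actions there. Theorem 1 also allows $\mathcal H$ to be any other known set of decision functions.

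A *precedent* is a pair $(s,a)$. Consider a list of precedents with which some member of $\mathcal H$ agrees. An action is *open* in a state if some member of $\mathcal H$ agreeing with the list takes it there. The list *settles* the state if only one action is open. Let $N$ be the greatest length of such a list in which no state is settled by the entries before it. This is the eluder dimension of $\mathcal H$; compare Russo and Van Roy (2013) and Mou, Wen and Chen (2020).

**PROPOSITION 2.** *For distinct rules, $N\le K(K-1)/2$, and the open actions can be found in polynomial time.*

PROOF: A precedent says that one rule is above the other applicable rules. Take the transitive closure of these comparisons. The rankings agreeing with the list are the linear extensions of this partial order. The open actions therefore belong to the maximal elements among the applicable rules. A precedent in an unsettled state makes at least one more pair of rules comparable. •

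The agent starts with a decision function $h^\circ$. We make three assumptions.

**(A) Attainability.** For every taste, some member of $\mathcal H$ is optimal.

**(B) Ties can be broken.** If $a$ is optimal in $s$ for a positive taste $w$, then there are tastes arbitrarily close to $w$ for which $a$ is the only optimal action in $s$.

**(C) The initial behavior suits someone.** The function $h^\circ$ is optimal on a nonempty open set of tastes.

The agent is not told the set in (C), and it may be far from her own taste.

The *condition number* $\kappa\ge1$ is a number with the following property. Every pattern of a positive taste is also the pattern of a taste $y$ with $\|y\|\le1$ whose nonzero gaps are all at least $1/\kappa$. We call such a $y$ a *marker* of the pattern. There are finitely many patterns, so a finite $\kappa$ always exists. The gaps under the agent's own taste may be arbitrarily small.

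The agent knows her taste $w^*$, with $\|w^*\|\le1$. She also knows $\beta$, $h^\circ$, $\mathcal H$, and upper bounds for $N$, $A$ and $\kappa$. She does not know the transition probabilities. To *simulate a period*, she names an action and a state she has already met, in life or in simulation. She then observes a fresh draw of the utility vector and of the next state.

The procedure has parameters $r,M,J,L$, fixed in Appendix A. It keeps one list of precedents for each *level* $i=0,\dots,M$. A *trial* of $(s,a)$ at level $i$ simulates $L$ periods. It begins with $a$ in $s$ and then takes the actions supplied by level $i$. Let $\hat x_i(s,a)$ be the average discounted sum of utility vectors in $J$ trials.

List 0 is initially empty and is never erased. An *attempt* consists of four steps.

1. Compute $\hat x_0(s,a)$ for every state $s$ on list 0 and every feasible $a$.

2. By linear programming, find a taste $w^\circ$ with $\|w^\circ\|\le1$ such that
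$$w^\circ\cdot\big(\hat x_0(s,a)-\hat x_0(s,h^\circ(s))\big)\le-\frac3{4\kappa}\tag{2}$$
for all these states and all $a\ne h^\circ(s)$. If there is none, set $w^\circ=0$.

3. Erase lists $1,\dots,M$. Draw $\xi\in\mathbf R^m$ with entries $\xi_j=r(1+e_j)$, where the $e_j$ are independent exponential variables with mean one. Set
$$w_i=\Big(1-\frac iM\Big)w^\circ+\frac iM\,w^*+\xi,\qquad i=0,\dots,M .$$

4. At each date of life, take the action supplied by level $M$.

When level $i$ is asked for an action in state $s$, it responds as follows.

- If list $i$ settles $s$, it supplies the open action.
- If not, and $i\ge1$, it *deliberates*. It computes $\hat x_{i-1}(s,a)$ for each open $a$, supplies an open action maximizing $w_i\cdot\hat x_{i-1}(s,a)$, and adds this precedent to list $i$.
- If not, and $i=0$, the precedent $(s,h^\circ(s))$ is added to list 0. The attempt is abandoned and a new one begins.

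A deliberation may set off further deliberations at lower levels. The recursion nevertheless stays small, because each level deliberates at most $N$ times in an attempt.

## 4 What the Agent Learns

We aim to show that level $i$ supplies exactly the optimal actions for $w_i$. Assumptions (A) and (B) hold throughout this section.

Call $h$ *regular* if it is optimal on a nonempty open set of tastes. A *wall* of a regular $h$ is a facet $F$ of $C_h$ that contains a positive taste. The points in the relative interior of $F$ share one pattern $O_F$. It consists of the pairs for which $D_h(s,a;\cdot)$ vanishes on $F$.

**PROPOSITION 3.** *Let $h$ be regular.*

1. *In the interior of $C_h$, the only optimal decision function is $h$. In particular, $h\in\mathcal H$.*
2. *Let $F$ be a wall of $h$, and let $\lambda$ be a linear form that vanishes on $F$ and is negative in the interior of $C_h$. Then $O_F$ is the union of the graphs of $h$ and of a regular $h'\neq h$. If only the pairs in $O_F$ are allowed, $h$ is optimal when $\lambda(w)\le0$ and $h'$ is optimal when $\lambda(w)\ge0$.*

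PROOF: Suppose $D_h(s,a;\cdot)$ were identically zero for some $a\ne h(s)$. Then $a$ and $h(s)$ would both be optimal on an open set of tastes, contrary to (B). So each such form is nonzero, and hence negative in the interior of $C_h$. Assumption (A) gives $h\in\mathcal H$.

For the second part, consider the kernels of all nonzero forms $D_f(s,a;\cdot)$, for all decision functions $f$. Choose a positive taste $\bar w$ in the relative interior of $F$ that lies on none of them except the kernel of $\lambda$. The signs of these forms determine the pattern. Near $\bar w$, the pattern therefore depends only on the sign of $\lambda$. By the first part, it is the graph of $h$ where $\lambda<0$, and the graph of a regular $h'\ne h$ where $\lambda>0$. Both graphs lie in $O_F$ by continuity. By (B), $O_F$ contains nothing else.

The forms $D_h(s,h'(s);\cdot)$ and $D_{h'}(s,h(s);\cdot)$ vanish on the kernel of $\lambda$ near $\bar w$, so they are multiples of $\lambda$. The former are nonnegative multiples and the latter nonpositive multiples. Now apply Proposition 1 to the restricted problem. •

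Call a taste *$\gamma$-clear* if it has a unique optimal decision function and all nonzero gaps are at least $\gamma$. Call it *$\gamma$-simple* if it is $\gamma$-clear, or if it lies in the cone of a regular $h$ having a wall $F$ such that all pairs outside $O_F$ have gap at least $\gamma$. A path of tastes must come close to the walls that it crosses. The next result shows that a perturbed path rarely comes close to two at once, however many states and walls there are.

**PROPOSITION 4.** *Let $w$ be a fixed taste plus the random vector $\xi$ of step 3, and let $\tau=\kappa\gamma<r$. Then*

$$\Pr(w\text{ is not }\gamma\text{-clear})\le\frac\tau r,\qquad \Pr(w\text{ is not }\gamma\text{-simple})\le\Big(\frac\tau r\Big)^2 .$$

PROOF: Let $y$ be a taste with $\|y\|\le1$. The density of $w$ at $z+\tau y$ is at least $e^{-\tau/r}$ times its density at $z$. Hence every Borel set $G$ with $G+\tau y\subseteq G$ satisfies

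$$\Pr\big(G\setminus(G+\tau y)\big)\le\frac\tau r\Pr(G).\tag{3}$$

Up to null sets, the cones of regular decision functions partition the positive tastes. For a regular $h$, let $y_h$ be a marker of its graph. It lies in the interior of $C_h$. Gaps are linear on $C_h$, so all tastes in $C_h+\tau y_h$ are $\gamma$-clear. With $G_h=C_h\setminus(C_h+\tau y_h)$, inequality (3) gives $\sum_h\Pr(G_h)\le\tau/r$. This is the first bound.

Now let $w\in G_h$ have all entries at least $r$, as holds almost surely. The largest $t$ with $w-ty_h\in C_h$ is less than $\tau$. The point $w-ty_h$ is then a positive taste on the boundary of $C_h$, so it lies on a wall. Thus $G_h$ is covered, up to probability zero, by the slabs

$$G_F=\{z+ty_h: z\in F,\ 0\le t<\tau\},$$

where $F$ runs over the walls of $h$. Each slab lies in $G_h$. Two slabs overlap only in a null set, because a point determines its $z$ and $t$.

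Let $y_F$ be a marker of $O_F$. Then $y_F\in F$, so $G_F+\tau y_F\subseteq G_F$. On this shifted slab, every pair outside $O_F$ has gap at least $\tau/\kappa=\gamma$. By (3), the tastes in $G_F$ that are not $\gamma$-simple have probability at most $(\tau/r)\Pr(G_F)$. Summing over $F$ and $h$ gives the second bound. •

Across a single wall, one comparison under the old behavior gives the new behavior exactly.

**PROPOSITION 5.** *Let $w$ and $w'$ be $\gamma$-clear tastes with $\|w'-w\|\le\Delta$, where $\gamma\le2H\Delta$. Suppose that $w$ is $4H\Delta$-simple, and let $h$ be optimal for $w$. Then in every state the optimal action for $w'$ maximizes $w'\cdot x_h(s,a)$, and it leads every other action by at least $\gamma^2/(2H\Delta)$.*

PROOF: If $h$ is optimal for $w'$, then $D_h=-g$ at $w'$, and the lead is at least $\gamma\ge\gamma^2/(2H\Delta)$. Suppose that it is not. By the Lipschitz bound, $w$ is then not $4H\Delta$-clear. So there is a wall $F$ with all gaps outside $O_F$ at least $4H\Delta$ at $w$.

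On the segment from $w$ to $w'$, the pairs outside $O_F$ satisfy $g\ge2H\Delta$ and $D_h\le-2H\Delta$. Forbidding them does not change the value. By Proposition 3, $h'$ is optimal for $w'$, and both $h$ and $h'$ are optimal at some $w''=(1-t)w+tw'$ with $0<t<1$.

Take a state with $h'(s)\ne h(s)$. The gap of $h(s)$ is zero at $w''$ and at least $\gamma$ at $w'$. Hence $1-t\ge\gamma/(2H\Delta)$. The linear form $D_h(s,h'(s);\cdot)$ is at most $-\gamma$ at $w$ and zero at $w''$. Therefore

$$D_h(s,h'(s);w')\ge\frac{1-t}t\,\gamma\ge\frac{\gamma^2}{2H\Delta},$$

while all other actions in $s$ have nonpositive advantage. In a state with $h'(s)=h(s)$, all other actions lie outside $O_F$, and the lead is at least $2H\Delta$. •

We can now state the main result.

**THEOREM 1.** *Assume (A), (B) and (C), and let $0<\epsilon,\delta<1$. With the parameters of Appendix A, the procedure has the following properties, whatever states the agent meets.*

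1. *With probability at least $1-\delta$, every action she ever takes has gap at most $\epsilon$ under $w^*$.*
2. *The number of periods she simulates in her entire life is bounded by a fixed polynomial in $N$, $m$, $A$, $\kappa$, $H$, $1/\epsilon$ and $1/\delta$.*

*For $K$ distinct rules, $N$ may be replaced by $K$.*

The proof is in Appendix A. Its remaining difficulty is the starting taste $w^\circ$, which is fitted on at most $N$ states and need not make $h^\circ$ optimal elsewhere. Assumption (A) is what makes this local fit sufficient.

The expected lifetime loss equals the expected discounted sum of gaps, so it is at most $H(\epsilon+2H\delta)$. If $\epsilon$ is below the smallest nonzero gap under $w^*$, the agent follows the dynamic programming solution exactly, with probability at least $1-\delta$. For distinct rules, her other work consists of polynomial bookkeeping and at most $N+1$ linear programs of polynomial size.

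## 5 Examples

In the first three examples the rules are distinct, every action belongs to a rule, and using rule $k$ pays a number $c_k$. The basic utilities are plus and minus the indicators of the rules. Thus $m=2K$, and every $c\in\mathbf R^K$ comes from a taste of norm $\sum_k|c_k|$.

**One rule for each state and action.** This is the setting of Proposition 5 of Lettau and Uhlig. Every decision function is generated by a ranking, so (A) holds. Slightly lowering the payoffs of the rivals of an optimal action gives (B). Paying zero on a given pattern and $-1$ elsewhere gives gaps of one. So $\kappa=K$ will do, and (C) holds for every ranking.

**Choosing among projects.** An agent works on one of several projects each period. Only that project changes its condition, according to its own finite Markov chain. There is a rule for each project and condition, prescribing work on that project. With $q$ projects of $d$ conditions each, there are $qd$ rules and $d^q$ states. We check the assumptions by a version of the adaptive greedy argument of Bertsimas and Niño-Mora (1996).

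Identify conditions with rules, and fix a set $T$ of them. Let $\theta(k)=E\beta^{\nu}$, where $\nu$ is the number of periods of work until a project starting in $k$ is outside $T$. Thus $\theta=1$ outside $T$ and $\theta\le\beta$ on $T$. Define

$$c^T_k=\beta E[\theta(k')\mid k]-\theta(k).$$

This is zero on $T$ and lies in $[-1,-1/H]$ elsewhere. Try the value function $-\prod_j\theta(k_j)$ in state $(k_1,\dots,k_q)$. The implied gap of project $i$ is

$$|c^T_{k_i}|\Big(1-\prod_{j\ne i}\theta(k_j)\Big).$$

It is zero if project $i$ is in $T$ or no project is, and at least $1/H^2$ otherwise. The Bellman equation therefore holds. Under $c^T$, the optimal actions are exactly those giving priority to $T$. For nested sets these payoffs share an optimal ranking, so their gaps add.

Given any $c$, subtract a constant so that its maximum is zero, and let $T_1$ be its zero set. Subtract the largest multiple of $c^{T_1}$ that leaves the vector nonpositive. The zero set grows to some $T_2$, and we repeat until nothing is left. Thus $c$ is a constant plus a positive combination of $c^{T_1},c^{T_2},\dots$, with nested sets. This proves (A).

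The vector $K^{-2}\sum_jc^{T_j}$ has the same pattern, so $\kappa=K^2H^2$ will do. To break a tie in favor of rule $k$, add a small multiple of $c^T$, where $T$ consists of $k$ and all $T_j$ that omit $k$. This gives (B). Summing $c^T$ over the initial segments of a ranking gives (C) for every ranking. The effort in Theorem 1 is thus polynomial in $qd$, and the procedure makes no use of the project structure.

**A failure of the bucket brigade.** Our assumptions do not rescue the original accounting. Take two rules and three states. Rule 1 alone applies in state 1, rule 2 alone in state 2, and both in state 3. With probability $\rho>0$ the next state is uniform. Otherwise states 1 and 2 repeat, while in state 3 each rule leads to the state of the other rule. Let $\tilde\beta=\beta(1-\rho)>1/2$. In state 3, the value of rule 1 exceeds that of rule 2 by

$$(c_1-c_2)\frac{1-2\tilde\beta}{1-\tilde\beta}.$$

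The rule with the lower payoff should thus be ranked first, and (A), (B) and (C) hold. By equation (15) of Lettau and Uhlig, strictly ordered limit strengths satisfy $z=c+\beta Bz$ for a stochastic matrix $B$. Hence

$$z_1-z_2=\frac{c_1-c_2}{1-\beta(B_{11}-B_{21})},$$

and every such limit has the wrong ranking.

**Good and bad times.** In any example, add $f_j(s)-\beta E_{\pi_{s,a}}f_j(s')$ to basic utility $j$, for arbitrary $|f_j|\le1$, and divide by three. Apart from the scale, this adds $\sum_jw_jf_j$ to the value function and changes no gap (Ng, Harada and Russell (1999)). The assumptions survive with $\kappa$ tripled. They therefore impose no functional form on how good the states are.

### 5.1 Learning without a Simulator

If every ranking suits someone, as in the examples, there is also a simpler method. It uses only the agent's own payoffs and the sets of applicable rules. In exchange, it needs a condition on which states occur.

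Let the rules be distinct and let $h\in\mathcal H$. The *contest* of $k$ with $l\ne k$ is the set of states in which $h$ follows $k$ while $l$ also applies. An *interchange* takes a ranking generating $h$ and swaps two neighbors $k,l$ whose contest is nonempty. It replaces $k$ by $l$ on that contest and changes nothing else.

**PROPOSITION 6.** *Assume (A), and suppose that each member of $\mathcal H$ is the only optimal decision function for some positive taste. If $h\in\mathcal H$ loses at least $\epsilon$ in value from some state under $w^*$, then some interchange $h'$ satisfies*

$$D_h(s,h'(s);w^*)\ge\alpha:=\frac{\epsilon}{2H^2\kappa}$$

*in every state where it differs from $h$.*

PROOF: By (1), some advantage under $w^*$ is at least $\epsilon/H$. Let $y$ be a marker of the graph of $h$. Then $-2H\le D_h(s,a;y)\le-1/\kappa$ for $a\ne h(s)$. So there is a least $t$ for which $h$ is optimal for $w^*+ty$, and $t\ge\epsilon/(2H^2)$. For smaller nonnegative $t$, other members of $\mathcal H$ are optimal. By finiteness and continuity, some $f\in\mathcal H$ with $f\ne h$ is optimal for $w^*+ty$ as well.

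Turn a ranking of $h$ into a ranking of $f$ by swapping neighbors. First raise the top rule of $f$ to first place, then its second rule to second place, and so on. In each state, every intermediate ranking chooses either $h(s)$ or $f(s)$. All are thus optimal for $w^*+ty$. The first swap that changes the decision function is an interchange $h'$. Where it differs from $h$,

$$D_h(s,h'(s);w^*)=-tD_h(s,h'(s);y)\ge t/\kappa\ge\alpha .\qquad\bullet$$

**THEOREM 2.** *Let the rules be distinct and make the assumptions of Proposition 6. Suppose the agent can restart from a distribution $\mu$ that gives probability at least $p>0$ to every nonempty contest of every $h\in\mathcal H$. Starting from any ranking, and knowing $p$ and $\kappa$, she can with probability at least $1-\delta$ find a ranking that loses less than $\epsilon$ from every state. The number of periods needed is polynomial in $K$, $\kappa$, $H$, $1/p$, $1/\epsilon$ and $\log(1/\delta)$.*

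PROOF: In each round she samples initial states to find the nonempty contests of her current $h$. She draws an arrow from $k$ to $l$ for each. The rankings generating $h$ are the linear extensions of this graph. The interchanges correspond to the arrows that are not implied by a longer path, so there are fewer than $K^2$.

By repeated restarts, she estimates the expected value under $\mu$ of $h$ and of each interchange, to within $p\alpha/8$. She adopts an interchange whose estimated gain is at least $p\alpha/2$, and stops if there is none.

Suppose all contests are found and all estimates are accurate. Each adoption then gains at least $p\alpha/4$, so there are at most $1+8H/(p\alpha)$ rounds. If $h$ loses at least $\epsilon$ somewhere, Proposition 6 and (1) give an interchange gaining at least $p\alpha$, so she does not stop. A contest is missed by $J$ draws with probability at most $e^{-pJ}$, and truncation after $L$ periods changes a value by at most $H\beta^L$. Hoeffding's inequality, stated in Appendix A, and a union bound over the rounds complete the proof. •

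## 6 Why Attainability Is Not Enough

We now show that no hypothesis on the problem can simply be removed from Theorem 1. The constructions are variants of the familiar combination lock, and $h^\circ$ always chooses action 0.

**THEOREM 3.** *Let $q\ge2$. For each case below there is a family of problems with $H=q$, $A=2$, $m\le2q+1$ and $K\le3q+1$ that has the following property. Any learner who simulates at most $2^{q-4}$ periods takes, in some problem of the family, a first action with gap at least $1/4$ with probability at least $3/8$. Except as stated in each case, the rules are distinct, (A), (B) and (C) hold, and $\kappa\le52q$.*

1. *Assumption (C) is dropped. In this family the optimum is also unique, and every other action has gap at least $1/4$.*
2. *Assumption (A) is required only for the agent's own taste.*
3. *The rules need not be distinct.*
4. *Assumption (B) is dropped.*
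5. *No bound is placed on $\kappa$.*

PROOF: Let $\beta=1-1/q$, so that $\beta^q\ge1/4$ and $\beta^{q-1}\ge1/e$. The problems are indexed by a secret $b\in\{0,1\}^q$. The agent's own utility is the first basic utility $u_1$.

*Case 1.* A state is a pair $(i,z)$ with $i\in\{1,\dots,q\}$ and $z\in\{0,1\}^q$. Action $a\in\{0,1\}$ overwrites $z_i$ with $a$ and advances $i$ cyclically. Life starts at $(1,0)$. There is one rule for each $i$ and $a$. Let $u_1$ be $1$ if $z=b$, $-1$ if $z$ is the complement of $b$, and $0$ otherwise. Let $u_2=-u_1$.

Always writing $b_i$ maximizes $u_1$ at every date. It earns $1$ after $q$ periods, which is impossible after a wrong first action. Every wrong action thus has gap at least $\beta^q$. The same holds for $u_2$ and the complement of $b$. This gives (A), (B) and $\kappa\le4$.

In the remaining cases a state at stage $i\le q$ is the history of the $i-1$ earlier actions. After stage $q$ comes an absorbing state with the single action 0 and no utility. A history is *on the path* if it is a prefix of $b$. The utility $u_1$ pays one for the action that completes $b$. Unless stated otherwise, there is one rule for each stage and action, and one for the absorbing state. A wrong first action has gap $\beta^{q-1}$.

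*Cases 2 and 3.* Let $u_2=-a$ and $t_i=\sum_{j\ge i}\beta^{j-1}b_j$. Scale a positive taste so that its weights are $\beta^{1-q}t$ and $1$. Off the path, and on the path when $b_i=0$, action 0 is better by at least one. On the path when $b_i=1$, action 0 is worth zero and action 1 is worth

$$\max\{\beta^{1-i}(t-t_i),\,-1\}.$$

Changing $t$ breaks any tie, and $h^\circ$ is optimal for small $t$. The thresholds $t_i$ with $b_i=1$ lie in $[1/4,q]$ and are at least $1/4$ apart. Each pattern therefore occurs at some $t\le q+1$ with nonzero gaps at least $1/8$. Hence $\kappa\le8(4q+5)\le52q$. The ranking that spells $b$ is optimal for $u_1$, which gives case 2.

For case 3, use the rules "if the action at stage $j$ was $a$, choose 0", "at stage $i$, choose 1", and "always choose 0". Rank first the rules of the first kind that detect a departure from $b$. Rank next the rules of the second kind with $b_i=1$ and $t_i<t$, and then the default rule. This ranking is optimal. So (A) holds for positive tastes, and by continuity for all tastes.

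*Case 4.* Let $u_2=-u_1$, and restrict attention to $b_q=1$. The ranking that spells $b$ is optimal when $u_1$ has the larger weight, and $h^\circ$ is optimal otherwise. Thus (A) and (C) hold, with $\kappa\le4$.

*Case 5.* Let $\rho=2^{-q}$. On the path, action 1 at stage $i$ yields a unit of good $i$ with probability $\rho$. Plus and minus each good are further basic utilities. Off the path, with probability $\rho$, the payoffs and the transition are those of the state on the path at the same stage.

By backward induction, all states off the path at one stage have the same value. The difference between the two action values in such a state is $\rho$ times the difference on the path. This gives (A). The weights on good $i$ move this difference without affecting later stages, which gives (B). A strong dislike of all goods gives (C). Under $u_1$, a wrong first action has gap at least $\beta^{q-1}(1-(q-1)\rho)\ge1/4$.

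*The bound.* Draw $b$ uniformly from the allowed secrets. Run the learner in a reference problem with zero utilities and without the random events of case 5. There her behavior is independent of $b$, so her first action differs from $b_1$ with probability $1/2$. Couple this run with the true problem. Each period of the reference run produces a discrepancy with probability at most $2\cdot2^{-q}$. The two runs therefore differ with probability at most $1/8$, and she errs with probability at least $3/8$. This holds on average, and hence for some $b$. •

## 7 Conclusion

That some ranking of the rules solves a dynamic program does not make the solution learnable in reasonable time. We have shown that it becomes learnable with a simulator when this is true for a whole cone of tastes, provided that the rules are distinct, ties can be broken, the initial ranking suits some open set of tastes, and the condition number is moderate. A result on the form of optimal behavior can then take the place of any knowledge about the value function.

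The polynomial in Theorem 1 has a high degree, which we have not tried to reduce. The condition number can also be large when a continuous problem, such as the consumption problem of Lettau and Uhlig, is finely discretized. We make no claim of efficiency there. We leave open what happens when rankings are only approximately optimal, and whether the simulator can be removed without a condition on the states visited.

## Appendix

## A Proof of Theorem 1

We use the inequality of Hoeffding (1963). The average of $J$ independent variables in $[-H,H]$ differs from its mean by more than $t$ with probability at most $2\exp(-Jt^2/(2H^2))$.

**Parameters.** Set

$$\delta'=\frac\delta{6(N+1)},\qquad \zeta=\frac{\min(\epsilon,1/\kappa)}{16H},\qquad r=\frac{\delta'\zeta}{2m},\qquad M=\Big\lceil\frac{64H^2\kappa^2}{r^2\delta'}\Big\rceil,$$

$$\Delta=\frac2M,\qquad \gamma=\frac{\delta'r}{(M+1)\kappa},\qquad \eta=\frac{\gamma^2}{10H\Delta}.$$

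Let $L$ and $J$ be the least positive integers with

$$4H\beta^L\le\eta,\qquad 2mA(M+1)(N+1)\exp\Big(-\frac{J\eta^2}{8H^2}\Big)\le\delta'.\tag{4}$$

Note that $\gamma\le2H\Delta$, that $\eta\le1/(32\kappa)$, and that $\kappa\gamma$ and $4\kappa H\Delta$ are less than $r$.

**Effort.** By (C) and Proposition 3, $h^\circ\in\mathcal H$. Every list therefore agrees with some member of $\mathcal H$, and it grows only at unsettled states. So there are at most $N+1$ attempts. In each, step 1 treats at most $N$ states, and each level $i\ge1$ begins at most $N$ deliberations. Charge each simulated period to the trial of which it is a step. The total is at most

$$(N+1)(M+1)NAJL,$$

which is polynomial as asserted. Proposition 2 gives the statement for distinct rules.

**Good events.** Condition on the history before an attempt. It suffices to show that, with probability at least $1-6\delta'$, all actions taken in life during this attempt have gap at most $\epsilon$. Let $\mathcal S_0$ be the set of states on list 0. Call a state *unfamiliar* if list 0 does not settle it. In all other states, level 0 supplies $h^\circ(s)$.

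Imagine that the trials of step 1 continue with $h^\circ$ at unfamiliar states. They coincide with the actual trials whenever step 1 is completed. Their truncation error is at most $\eta/4$. By (4), except with probability $\delta'$, a completed step 1 has the following property.

(i) Each entry of $\hat x_0(s,a)$ is within $\eta$ of that of $x_{h^\circ}(s,a)$, for all $s\in\mathcal S_0$ and all $a$.

Suppose that a trial of some such pair meets an unfamiliar state with probability above $\eta/(4H)$. Then step 1 is completed with probability at most $e^{-J\eta/(4H)}\le\delta'$. No action is taken in an attempt that does not complete step 1. At the cost of another $\delta'$, we may thus assume:

(ii) Each trial of step 1 meets an unfamiliar state with probability at most $\eta/(4H)$.

The vector $\xi$ is drawn after $w^\circ$ is fixed, and $E\|\xi\|=2mr$. By Markov's inequality and Proposition 4, each of the following fails with probability at most $\delta'$.

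(iii) $\|\xi\|\le\zeta$, so that $\|w_i\|\le2$ for all $i$.

(iv) All of $w_0,\dots,w_M$ are $\gamma$-clear.

(v) All of $w_0,\dots,w_{M-1}$ are $4H\Delta$-simple.

For (v), the failure probability is at most $M(8H\kappa/(Mr))^2\le\delta'$. The square in Proposition 4 is essential here.

Assume (i)–(v), and let $h_i$ be the unique optimal decision function for $w_i$. By (A), $h_i\in\mathcal H$.

**Claim:** *The function $h_0$ agrees with list 0.*

*Proof of the Claim:* Let $y$ be a marker of the graph of $h^\circ$. By (i), its estimated advantages in (2) are at most $-1/\kappa+2\eta$. So (2) has a solution. For $s\in\mathcal S_0$ and $a\ne h^\circ(s)$, we obtain

$$D_{h^\circ}(s,a;w_0)\le-\frac3{4\kappa}+2\eta+2H\zeta\le-\frac1{2\kappa}.$$

The final bound also holds at $y$, and hence on the whole segment $I$ from $y$ to $w_0$.

Let $\mathcal H_0$ consist of the members of $\mathcal H$ that agree with list 0. Each $h\in\mathcal H_0$ differs from $h^\circ$ only in unfamiliar states. Couple the two trajectories until they meet such a state. By (ii), for $s\in\mathcal S_0$ the entries of $x_h(s,a)$ and $x_{h^\circ}(s,a)$ differ by at most $2H(\eta/(4H)+\beta^L)\le\eta$. Therefore

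$$D_h(s,a;w)\le-\frac1{2\kappa}+4\eta<0\tag{5}$$

for all $h\in\mathcal H_0$, $w\in I$, $s\in\mathcal S_0$ and $a\ne h^\circ(s)$.

Let $I_0$ be the set of points of $I$ at which some member of $\mathcal H_0$ is optimal. It is closed and contains $y$. At a point of $I_0$, inequality (5) shows that $h^\circ(s)$ is the only optimal action in each $s\in\mathcal S_0$. By continuity this remains true at nearby points of $I$. By (A), those points have an optimal member of $\mathcal H$, and it must lie in $\mathcal H_0$. So $I_0$ is also open in $I$, and $I_0=I$. In particular $h_0\in\mathcal H_0$. ∘

**The higher levels.** By the Claim, every action supplied by level 0 is that of $h_0$. Reserve independent random numbers for each of the at most $MN$ deliberations of the attempt. The state at which a deliberation begins is independent of its own numbers. For a deliberation at level $i$, define *ideal* trials by running these numbers with $h_{i-1}$ after the first period. By (4), except with probability $\delta'$, all entries of all ideal estimates are within $\eta$ of those of $x_{h_{i-1}}(s,a)$. Assume this too.

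We show that each completed deliberation at level $i$ supplies $h_i(s)$, by induction on the order of completion. Suppose that this holds for all deliberations completed earlier. Then $h_i$ agrees with list $i$, so $h_i(s)$ is open. Likewise $h_{i-1}$ has agreed with list $i-1$ throughout, so every action supplied by level $i-1$ was that of $h_{i-1}$. The actual trials were therefore the ideal ones.

Each number $w_i\cdot\hat x_{i-1}(s,a)$ is thus within $2\eta$ of $w_i\cdot x_{h_{i-1}}(s,a)$. Since $\|w_i-w_{i-1}\|\le\Delta$, Proposition 5 gives $h_i(s)$ a true lead of at least $5\eta$. It is therefore selected, which completes the induction.

Every action taken in life during the attempt is consequently optimal for $w_M=w^*+\xi$. Its gap under $w^*$ is at most $2H\zeta\le\epsilon$. The excluded events have total probability at most $6\delta'$ in each of at most $N+1$ attempts, and so at most $\delta$ overall. •
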